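\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{{\rm i}}
\newcommand{\wt}{\widetilde}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Vd}{\mathcal V_{\mathbf d}}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Syl}{\mathbf S}
\newcommand{\T}{\mathbf T}
\newcommand{\cn}[1]{\|#1\|_{\rm c}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[A Hurwitz stability test in nearly multiplication time]{A randomized Hurwitz stability test in nearly multiplication time via block Sylvester matrices for column reduced matrix polynomials}
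\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a randomized Hurwitz stability test for column reduced matrix polynomials that needs no symmetry of the coefficients or of the Markov parameters. For a normalized $p\times p$ polynomial of average column degree at most $n$, where $n\geq1$, it uses $\Ot(p^\omega n\log(1/\delta))$ bit operations. Here $\omega>2$ is an admissible exponent of matrix multiplication. Up to logarithmic factors, this is the cost of one product of matrix polynomials with $\log(1/\delta)$-bit coefficients. With probability at least $1-\delta$, the answer is correct for a polynomial within distance $\delta$ of the input. If no perturbation of that size moves an eigenvalue to the imaginary axis or to infinity, the whole inertia of the input is obtained at the same cost. All eigenvalues of a polynomial within distance $\delta$ are computed to accuracy $\delta$ in $\Ot(p^\omega n(n+\log(1/\delta)))$ bit operations. The algorithms use variable precision and rest on a new lower bound for the smallest singular value of a randomly perturbed block Sylvester matrix.
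\end{abstract}

\maketitle

\section{Introduction}\label{SecIntro}

Let
\begin{equation}\label{F}
F(\lambda)=A_0\lambda^d+A_1\lambda^{d-1}+\cdots+A_d
\end{equation}
be a matrix polynomial with complex $p\times p$ coefficients. Its eigenvalues are the zeros of $\det F(\lambda)$. It is Hurwitz stable if $\det F(\lambda)$ has no zero in the closed right half-plane, or equivalently, if every solution of
\[
A_0y^{(d)}(t)+A_1y^{(d-1)}(t)+\cdots+A_dy(t)=0
\]
tends to zero. We allow $A_0$ to be singular. The sum of the column degrees of $F(\lambda)$ is denoted by $N$, and $n:=\lceil N/p\rceil$.

For $p=1$, stability is decided by the tests of Routh and Hurwitz or, for real coefficients, by the definiteness of two Hankel matrices of Markov parameters \cite[Chapter XV]{Gan}. The zeros themselves can be approximated in nearly optimal time \cite{Pan,Mor}. For $p>1$, the general criteria of Anderson and Bitmead \cite{AB} and of Lerer and Tismenetsky \cite{LT} require the solution of an auxiliary matrix polynomial equation. Zhan and Dyachenko \cite{ZD} obtained a direct Hankel criterion for monic matrix polynomials. Ni, Hu and Zhan \cite[Theorems 4.8 and 4.9]{NHZ} extended it to column reduced ones, and found it faster in their experiments than a general eigenvalue solver. Quasi-stability is treated in \cite{ZNKH}, and polynomials with Hermitian coefficients in \cite{NZ}.

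The criteria in \cite{ZD,NHZ,ZNKH} assume that the Markov parameters are Hermitian. Small perturbations destroy this property. Moreover, the eigenvalues of the Hankel matrices can be much more sensitive than those of $F(\lambda)$ \cite[Table 1]{NHZ}. This raises the question of how fast the stability of an arbitrary column reduced polynomial can be decided when rounding errors are taken into account.

Suppose that the coefficients are significant to $L=\log(1/\delta)$ bits. One product of $p\times p$ polynomials of degree $n$ then costs $\Ot(p^\omega nL)$ bit operations. The general methods known to us exceed this bound.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item The QZ algorithm on a linearization takes $O(n^3p^3)$ arithmetic operations, and the structured algorithm of \cite{AMRVW} takes $O(n^2p^3)$. These counts are for equal column degrees and assume the usual rate of convergence.
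\item The algorithm of Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS} diagonalizes a matrix of order $N$ with $O(N^\omega\log^2(N/\delta))$ operations on numbers of $O(\log^4(N/\delta)\log N)$ bits; see \cite{DDS} for pencils. This is superlinear in both $n$ and $L$.
\item The determinant can be computed with $\Ot(p^\omega n)$ field operations \cite{LNZ}. Its coefficients, however, are about $p$ times longer than those of $F(\lambda)$, so that Chinese remaindering costs $\Ot(p^{\omega+1}nL)$. For characteristic polynomials, Kaltofen and Villard \cite{KV} remove part of the extra factor $p$.
\end{enumerate}
The long numbers in (iii) cannot simply be rounded away. For example, $(\lambda+\delta)I_p$ tolerates perturbations of order $\delta$, but its determinant becomes unstable when the constant term is decreased by $2\delta^p$.

In this paper we reach the multiplication bound by a randomized algorithm. With $\Ot(p^\omega nL)$ bit operations, it decides Hurwitz stability with normwise backward error $\delta$ (Theorem \ref{ThmHurwitz}). The inertia is obtained at the same cost, provided that no perturbation smaller than $\delta$ moves an eigenvalue to the imaginary axis or to infinity (Theorem \ref{ThmInertia}). Both results are derived from Theorem \ref{ThmEig}, which computes all eigenvalues of a nearby polynomial with $\Ot(p^\omega n(n+L))$ bit operations. To our knowledge, these bounds are new even for $F(\lambda)=\lambda I_p-A$.

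The algorithm repeatedly replaces the polynomial by one that has $m$ times fewer rows, $m$ times the degree and, up to a constant, the same determinant. In exact arithmetic, such reductions are used by Keller-Gehrig \cite{KG} and by Labahn, Neiger and Zhou \cite{LNZ}. We perturb and round at every stage, and let the precision grow as the size falls. Trading dimension for precision is familiar from integer linear algebra \cite{Sto}. The cost of a stage does not increase as long as the precision grows by a factor of at most $m^{\omega-1}$.

The difficulty is to show that so little precision suffices. Each stage inverts a block Sylvester matrix, whose structured random perturbation has few independent entries. The bounds for random block Krylov matrices in \cite{PV,Nie} have exponents proportional to the number of blocks. A bound of that kind would multiply the precision by about $mn$. Theorem \ref{ThmSyl} gives the factor $O(m\log(pn))$ instead, which is small enough when $m$ is a suitable power of $\log(2pn)$.

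Section \ref{SecPre} fixes the notation and the model of computation. Section \ref{SecSyl} contains the estimates for block Sylvester matrices. In Subsection \ref{SubConstr} we construct the algorithm, and in Subsection \ref{SubTest} we prove the main theorems. Appendix \ref{SecApp} analyses the block Toeplitz solver that the algorithm uses.

\section{Preliminaries}\label{SecPre}

Logarithms are to base $2$. We write $\|\cdot\|$ for the Euclidean norm of vectors and the spectral norm of matrices, and $\sigma_{\min}$ for the smallest singular value. For a scalar, vector or matrix polynomial, $\cn{\cdot}$ is the Euclidean norm of the list of all its scalar coefficients. The space of vector polynomials with $k$ components and degree less than $r$, equipped with this norm, is denoted by $\Pol_r^k$. We put $\br\lambda:=\max\{1,|\lambda|\}$.

Let $\mathbf d=(d_1,\ldots,d_p)$ consist of nonnegative integers, and let
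\[
N:=d_1+\cdots+d_p\geq1,\qquad n:=\lceil N/p\rceil .
\]
Let $\Vd$ be the space of $p\times p$ matrix polynomials whose $j$-th column has degree at most $d_j$. For $F\in\Vd$, the $j$-th column of the constant matrix $F_{\rm hcdc}$ is the coefficient of $\lambda^{d_j}$ in the $j$-th column of $F$. We call $F$ column reduced if $F_{\rm hcdc}$ is nonsingular, that is, if $\deg\det F=N$. The set of eigenvalues of $F$ is $\sigma(F)$. As in \cite{NHZ}, $\gamma'_+(F)$ and $\gamma'_-(F)$ count, with multiplicities, the eigenvalues in the open right and left half-planes.

The \emph{margin} $\delta(F)$ is the distance, in the norm $\cn\cdot$, from $F$ to the members of $\Vd$ that are not column reduced or have an eigenvalue on $\ii\R$. It is positive exactly when $F$ is column reduced and has no eigenvalue on $\ii\R$. By continuity, $\gamma'_\pm$ are constant on the open ball of radius $\delta(F)$ about $F$.

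We call $F(\lambda)\diag(\br\lambda^{-d_1},\ldots,\br\lambda^{-d_p})$ the \emph{scaled value} of $F$ at $\lambda$, and denote its smallest singular value by $\eta_F(\lambda)$. For a polynomial described as having degree at most $k$, we take $\mathbf d=(k,\ldots,k)$.

\begin{remark}\label{RemEta}
The following facts will be used repeatedly.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item The scaled value of $F$ has norm at most $\sqrt{N+1}\,\cn F$.
\item Any matrix $E$ is the scaled value at $\lambda$ of some $\Delta\in\Vd$ with $\cn\Delta=\cn E$. One uses only constant terms if $|\lambda|\le1$, and only terms of degree $d_j$ otherwise. Hence $\lambda\in\sigma(F+\Delta)$ for some $\Delta$ with $\cn\Delta=\eta_F(\lambda)$. In particular, $\eta_F\geq\delta(F)$ on $\ii\R$.
\item If $\cn F\le1$, then $\eta_F$ has Lipschitz constant at most $(N+1)^2$, because $\lambda^k\br\lambda^{-d}$ has Lipschitz constant at most $d$ for $0\le k\le d$.
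\item If $X,E\in\C^{p\times p}$ and $t:=\|E\|/\sigma_{\min}(X)\le1/p$, then $|\det(X+E)/\det X-1|\le2pt$.
\end{enumerate}
\end{remark}

\begin{lemma}\label{LemSep}
Let $F\in\Vd$, $\cn F\le1$ and $0<\rho\le1$. Suppose that $F+\Delta$ is column reduced with $N$ distinct eigenvalues whenever $\Delta\in\Vd$ and $\cn\Delta<\rho$. Then the eigenvalues of $F$ have modulus at most $4/\rho$, and
\[
\eta_F(\lambda)\geq\frac{\rho^2}{16}\min\{1,\dist(\lambda,\sigma(F))\},\qquad\lambda\in\C .
\]
\end{lemma}

\begin{proof}
The ball $\cn\Delta<\rho$ is simply connected, so the eigenvalues $\lambda_i(\Delta)$ of $F+\Delta$ are holomorphic functions on it. Let $\cn\Delta<\rho/2$. Then $\sigma_{\min}((F+\Delta)_{\rm hcdc})\geq\rho/2$. For $|\lambda|\geq2$, the matrix $(F+\Delta)(\lambda)\diag(\lambda^{-d_j})$ differs from $(F+\Delta)_{\rm hcdc}$ by at most $2/|\lambda|$. Hence $|\lambda_i(\Delta)|\le4/\rho$, and the Schwarz lemma gives
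\[
|\lambda_i(\Delta)-\lambda_i(0)|\le16\rho^{-2}\cn\Delta .
\]
If $\eta_F(\lambda)<\rho/2$, the assertion now follows from Remark \ref{RemEta}(ii). Otherwise it is trivial.
\end{proof}

Hypotheses of this kind can be enforced by a random perturbation. Such estimates are well known (see, e.g., \cite{Dem}); we prove the version that we need.

\begin{lemma}\label{LemRandom}
Let $\Phi$ be a polynomial of degree $e\geq1$ on $\C^\nu$, and let $X$ be uniformly distributed on a product of $\nu$ squares of side $h$. Then, with probability at least $1-\theta$, $\Phi$ has no zero within Euclidean distance $\theta h/(8\nu e^2)$ of $X$.
\end{lemma}

\begin{proof}
The mean of $|z-\zeta|^{-1}$ over a square of side $h$ is at most $2\sqrt\pi/h<4/h$. So for a nonzero polynomial $g$ of one variable and degree at most $e$, the mean of $|g'/g|$ is at most $4e/h$. The same bound holds for $\|g'\|/\|g\|$ when $g$ is vector valued. Indeed, for a uniformly random unit vector $u$, the difference $\mathbb E\ln|u^*v|-\ln\|v\|$ does not depend on $v$, and Jensen's inequality gives $\|g'\|/\|g\|\le\mathbb E\,|u^*g'/u^*g|$.

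Let $\Phi_k$ be the Euclidean norm of the array of all $\nu^k$ partial derivatives of order $k$ of $\Phi$ at $X$. Applying the above bound in each variable, we get $\mathbb E\sum_{k<e}\Phi_{k+1}/\Phi_k\le4\nu e^2/h$. With probability at least $1-\theta$, therefore, $\Phi(X)\ne0$ and all these ratios are at most $t:=4\nu e^2/(\theta h)$. By Taylor's formula, for $\|\Delta\|\le1/(2t)$,
\[
|\Phi(X+\Delta)-\Phi(X)|\le|\Phi(X)|\,(\exp(t\|\Delta\|)-1)<|\Phi(X)|.\qedhere
\]
\end{proof}

If $X$ is truncated to a sufficiently fine binary grid, the conclusion survives with half the distance. We always use the lemma in this form, which needs only finitely many random bits.

Costs are measured in bit operations. Input coefficients are given by the binary expansions of their real and imaginary parts, and only the required digits are read. A $b$-bit number is a complex number whose real and imaginary parts have at most $b$ binary digits on each side of the point. We fix $\omega\in(2,3]$ such that $p\times p$ matrices with $b$-bit entries can be multiplied in $\Ot(p^\omega b)$ bit operations; both $3$ and $2.38$ are admissible. The symbol $\Ot(X)$ stands for $O(X\log^C(2X))$, where the constants depend only on $\omega$. Every randomized algorithm below is stopped when it reaches its stated time bound.

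By Kronecker substitution, $p\times p$ polynomials of degree $n$ with $b$-bit coefficients are multiplied exactly in $\Ot(p^\omega nb)$ bit operations. An affine substitution with $b'$-bit coefficients in a scalar polynomial of degree $k$ with $b$-bit coefficients costs $\Ot(k(b+kb'))$, by divide and conquer (see \cite{GG}). For scalar polynomials we also use Pan's theorem, in which $\|\cdot\|_1$ is the sum of the moduli of the coefficients.

\begin{proposition}[Pan \cite{Pan}]\label{ProPan}
Let $g$ be a polynomial of degree $D$ with leading coefficient $g_D$ and all zeros in the closed unit disk, and let $b\geq D\log D$. Then numbers $z_1,\ldots,z_D$ with $\|g-g_D\prod_j(z-z_j)\|_1\le2^{-b}\|g\|_1$ can be computed in $\Ot(Db)$ bit operations.
\end{proposition}

\section{Block Sylvester matrices and block Toeplitz matrices}\label{SecSyl}

Throughout this section, $m,q\geq2$ and $n\geq1$ are integers, and
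\[
a:=(m-1)q,\qquad r:=(m-1)n,\qquad M:=an=rq .
\]
Note that $r+n=mn\le M$. Let $G(\lambda)=\begin{bmatrix}A(\lambda)&B(\lambda)\end{bmatrix}$ have degree at most $n$, where $A$ is $a\times a$ and $B$ is $a\times q$. Its block Sylvester matrix is the matrix of the map
\[
\Syl_G:\Pol_r^{mq}\to\Pol_{r+n}^{a},\qquad x\mapsto Gx .
\]
This matrix is square. It is nonsingular when $Gx=(x_{t+1}-\lambda^nx_t)_{t=1}^{m-1}$, with blocks $x_t$ of length $q$, because a nonzero kernel vector then has degree at least $r$. Hence it is nonsingular for generic $G$ (compare \cite{DV}).

For $0<\rho\le1$, we call $G$ \emph{$\rho$-generic} if $\cn G\le1$ and every $\wt G=\begin{bmatrix}\wt A&\wt B\end{bmatrix}$ of degree at most $n$ with $\cn{\wt G-G}<\rho$ satisfies two conditions: $\Syl_{\wt G}$ is nonsingular, and $\det\wt A$ has degree $M$ and distinct zeros. Our aim is to bound $\|\Syl_G^{-1}\|$ in terms of $\rho$. For pairs of scalar polynomials, the relation between these two quantities is studied in \cite{BL}.

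Let $G$ be $\rho$-generic. We refer to the eigenvalues $\lambda_1,\ldots,\lambda_M$ of $A$ as the \emph{nodes}. Choose unit vectors with $u_i^*A(\lambda_i)=0$ and $A(\lambda_i)v_i=0$, and put $\theta_i:=u_i^*A'(\lambda_i)v_i$. The residue of $A(\lambda)^{-1}$ at $\lambda_i$ is $v_iu_i^*/\theta_i$, so Lemma \ref{LemSep} gives
\begin{equation}\label{theta}
|\theta_i|\geq\rho^2\br{\lambda_i}^n/16 .
\end{equation}
For a polynomial $y$ of degree less than $r$, we write $\widehat y(\lambda):=\br\lambda^{1-r}y(\lambda)$. We also note that a vector polynomial $g$ of degree at most $n$ with $g(w)=0$ satisfies
\begin{equation}\label{divide}
\cn{g/(\lambda-w)}\le n\cn g .
\end{equation}
This follows by dividing from the leading term if $|w|\le1$, and from the constant term otherwise.

The nodes may form tight clusters. The first lemma splits them into classes on which interpolation is under control.

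\begin{lemma}\label{LemClasses}
Let $G$ be $\rho$-generic and $\Lambda:=(2^n/\rho)^{5m}$. The nodes can be divided into $\lfloor q/2\rfloor$ classes with the following property. For every set $S$ of at most $r$ nodes of one class, there are scalar polynomials $\phi_s$ $(s\in S)$ of degree less than $r$ such that $\widehat\phi_s(\lambda_s)=1$, $\widehat\phi_s(\lambda_t)=0$ for $t\in S\setminus\{s\}$, and $|\widehat\phi_s|\le\Lambda$ on $\C$.
\end{lemma}

\begin{proof}
Put $\chi_{ij}:=|\lambda_i-\lambda_j|/(2\br{\lambda_i}\br{\lambda_j})\le1$ and $f:=\det A$. The $a-1$ nonzero singular values of $A(\lambda_i)$ are at least $\rho\br{\lambda_i}^n$. Otherwise, by Remark \ref{RemEta}(ii), a perturbation of norm less than $\rho$ would make $\lambda_i$ a multiple zero of the determinant. Since $|f'(\lambda_i)|$ is the product of these singular values and $|\theta_i|$, \eqref{theta} yields
\[
|f'(\lambda_i)|\geq\rho^{a+1}\br{\lambda_i}^M/16 .
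\]
On the other hand, if $f_M$ is the leading coefficient of $f$, then
\[
|f'(\lambda_i)|=2^{M-1}\br{\lambda_i}^{M-2}\Big(|f_M|\prod_j\br{\lambda_j}\Big)\prod_{j\ne i}\chi_{ij}.
\]
By Jensen's formula, the factor in parentheses is the geometric mean of $|\det A|$ on the unit circle, which is at most $\cn A^a\le1$. Hence, for every $i$,
\[
\sum_{j\ne i}\log(1/\chi_{ij})\le W:=(a+1)\log(1/\rho)+M+3 .
\]

We now use an argument of Lov\'asz \cite{Lov}. Choose a division into $c:=\lfloor q/2\rfloor$ classes that minimizes the sum of $\log(1/\chi_{ij})$ over the pairs lying in a common class. For each $i$, the sum over the other members $j$ of its class is at most $W/c$, since otherwise $i$ could be moved to a better class. As $c\geq q/3$, we have $W/c\le\log\Lambda$. Thus $\prod_{t\in S\setminus\{s\}}\chi_{st}\geq1/\Lambda$ for $s\in S$.

Let $k:=|S|$. Put $e_s(\lambda):=1$ if $|\lambda_s|\le1$, and $e_s(\lambda):=(\lambda/\lambda_s)^{r-k}$ otherwise. Define
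\[
\phi_s(\lambda):=\br{\lambda_s}^{r-1}e_s(\lambda)\prod_{t\in S\setminus\{s\}}\frac{\lambda-\lambda_t}{\lambda_s-\lambda_t}.
\]
We have $|e_s(\lambda)|\le(\br\lambda/\br{\lambda_s})^{r-k}$, and the factor with index $t$ has modulus at most $\br\lambda/(\br{\lambda_s}\chi_{st})$. So $|\widehat\phi_s|\le\Lambda$.
\end{proof}

Next we eliminate $A$ from the equation $Ax+By=\xi$. Define rows $b_i$ and a map $V:\Pol_r^q\to\C^M$ by
\[
b_i:=\br{\lambda_i}^{-n}u_i^*B(\lambda_i),\qquad (Vy)_i:=b_i\,\widehat y(\lambda_i).
\]
Clearly $\|b_i\|\le\sqrt{n+1}\le M$. The second lemma says that $V$ is well conditioned after a suitable weighting of the nodes. Its proof compares a Perron root with a structured distance to singularity, an idea taken from Rump \cite{Rump}.

\begin{lemma}\label{LemWeights}
Let $G$ be $\rho$-generic and $\mu:=32M^4/\rho^3$. There are positive numbers $w_1,\ldots,w_M$ such that
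\begin{equation}\label{weights}
\sum_{i=1}^Mw_i\|\widehat y(\lambda_i)\|\le\mu\sum_{i=1}^Mw_i|(Vy)_i|,\qquad y\in\Pol_r^q .
\end{equation}
\end{lemma}

\begin{proof}
Put $\beta:=M^2/\mu$. We first show that no nonzero $y\in\Pol_r^q$ satisfies
\begin{equation}\label{small}
|(Vy)_i|\le\beta\|\widehat y(\lambda_i)\|,\qquad i=1,\ldots,M .
\end{equation}
For such a $y$ there would be rows $\beta_i$ with $\|\beta_i\|\le\beta$ and $(b_i+\beta_i)\widehat y(\lambda_i)=0$. The matrix polynomial
\[
\Delta(\lambda):=\sum_{i=1}^M\frac{\br{\lambda_i}^n}{\theta_i}\,\frac{A(\lambda)v_i}{\lambda-\lambda_i}\,\beta_i
\]
satisfies $u_i^*\Delta(\lambda_i)=\br{\lambda_i}^n\beta_i$. By \eqref{theta} and \eqref{divide}, $\cn\Delta\le16Mn\beta/\rho^2<\rho$. All residues of $x:=-A^{-1}(B+\Delta)y$ vanish, so $x$ is a polynomial. Its degree is less than $r$, because the coefficient of $\lambda^n$ in $A$ is nonsingular. Thus the block Sylvester matrix of $\begin{bmatrix}A&B+\Delta\end{bmatrix}$ is singular, a contradiction.

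In particular, $V$ is invertible. Let $y_j$ be the preimage of the $j$-th unit vector, and let $Y$ be the nonnegative matrix with entries $Y_{ij}:=\|\widehat y_j(\lambda_i)\|$. Let $\varrho$ be its spectral radius, and let $x\ne0$ be a nonnegative vector with $Yx=\varrho x$. Suppose that $\varrho\geq\mu$. Take $y:=\sum_jx_j\zeta_jy_j$, where the $\zeta_j$ are independent and uniform on the unit circle. Then $|(Vy)_i|=x_i$.

For each $i$ with $x_i>0$ there is a $j$ with $Y_{ij}x_j\geq\mu x_i/M$. When only $\zeta_j$ varies, $\widehat y(\lambda_i)$ is uniformly distributed on a circle of radius $R=Y_{ij}x_j$. A ball of radius $R/M$ contains at most the fraction $\arcsin(1/M)/\pi\le1/(2M)$ of this circle. So with probability at least $1/2$, we have $\|\widehat y(\lambda_i)\|\geq\mu x_i/M^2$ for all $i$. This is \eqref{small}, and therefore $\varrho<\mu$.

The row vector $w:=(1,\ldots,1)\sum_{k\geq0}(Y/\mu)^k$ is now positive and satisfies $wY\le\mu w$ entrywise. Since $\|\widehat y(\lambda_i)\|\le\sum_jY_{ij}|(Vy)_j|$ for every $y$, \eqref{weights} follows.
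\end{proof}

It remains to show that the weights cannot be too uneven.

\begin{theorem}\label{ThmSyl}
There is an absolute constant $C$ such that, for $m,q\geq2$ and every $\rho$-generic $G$,
\[
\log\|\Syl_G^{-1}\|\le C\,m\,(\log M)\big(n+\log(M/\rho)\big).
\]
\end{theorem}

\begin{proof}
Number the nodes so that $w_1\geq\cdots\geq w_M$, and put $\Lambda_1:=\mu M^3\Lambda$. Let $1\le j\le M$, $j':=\min\{2j,M\}$ and $k:=\lceil j'/q\rceil\le r$. One of the classes of Lemma \ref{LemClasses} contains at least $2j/q$ of the first $j$ nodes, and hence a set $S$ of $k$ of them.

The polynomials $y=\sum_{s\in S}\phi_sc_s$ with $c_s\in\C^q$ form a space of dimension $kq\geq j'$. So one of them satisfies $(Vy)_i=0$ for all $i<j'$, together with $\max_s\|c_s\|=1$. For this $y$, the left side of \eqref{weights} is at least $w_j$, while $|(Vy)_i|\le Mr\Lambda$ for all $i$. Consequently,
\[
w_j\le\Lambda_1w_{j'} .
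\]
Starting from $j=1$ and doubling, we obtain $w_1\le\Lambda_1^{\lceil\log M\rceil}w_M$. By \eqref{weights}, every $y\in\Pol_r^q$ satisfies
\[
\max_i\|\widehat y(\lambda_i)\|\le\mu M\Lambda_1^{\lceil\log M\rceil}\max_i|(Vy)_i| .
\]
Some class contains $r$ nodes, and $y$ coincides with its interpolant at these nodes. Since $\cn y$ is at most the maximum of $\|y(\lambda)\|$ on the unit circle, Lemma \ref{LemClasses} gives
\begin{equation}\label{ybound}
\cn y\le\Lambda_1^{1+\lceil\log M\rceil}\max_i|(Vy)_i| .
\end{equation}

Now let $Ax+By=\xi$, where $x\in\Pol_r^a$, $y\in\Pol_r^q$ and $\cn\xi=1$. Then
\[
|(Vy)_i|=\br{\lambda_i}^{1-r-n}|u_i^*\xi(\lambda_i)|\le M,
\]
so \eqref{ybound} bounds $y$. To bound $x$, put $K:=(M+1)r$. The $K$-th roots of unity have mutual distances at least $4/K$ and form $M+1$ cosets of the group of $r$-th roots of unity. So one coset has distance at least $2/K$ from all nodes. On this coset $\|A(\lambda)^{-1}\|\le8K/\rho^2$, by Lemma \ref{LemSep}. The mean of $\|x(\lambda)\|^2$ over the coset is $\cn x^2$, whence
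\[
\cn x\le8KM\rho^{-2}(1+\cn y).
\]
Since $\log\Lambda_1=O\big(m(n+\log(M/\rho))\big)$, the theorem follows.
\end{proof}

We turn to the reduction of size. Let $G_n=\begin{bmatrix}A_n&B_n\end{bmatrix}$ now denote the coefficient of $\lambda^n$ in $G$. Applying $\Syl_G^{-1}$ column by column, we define
\begin{equation}\label{K}
K(\lambda):=\Big(\lambda^rI_{mq}-\Syl_G^{-1}\big(\lambda^r(G-\lambda^nG_n)\big)\Big)\begin{bmatrix}-A_n^{-1}B_n\\ I_q\end{bmatrix}.
\end{equation}
The product of $G$ and the first factor is $\lambda^{r+n}G_n$. Hence $GK=0$.

\begin{proposition}\label{ProReduce}
Let $P=\begin{bmatrix}G\\ H\end{bmatrix}$ be of size $mq\times mq$ and degree at most $n$, where $G$ is $\rho$-generic. Then $Q:=HK$ is of size $q\times q$ and degree at most $mn$, and
\[
\det P=\det A_n\cdot\det Q,\qquad \eta_Q(\lambda)\geq\frac{\eta_P(\lambda)}{1+2n\|\Syl_G^{-1}\|},\quad\lambda\in\C .
\]
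\end{proposition}

\begin{proof}
Let $K_1$ consist of the first $a$ rows of $K$, and $K_2$ of the last $q$ rows. Then $\det K_2$ is monic of degree $rq=M$. From $GK=0$ we get $b_iK_2(\lambda_i)=0$, and $b_i\ne0$ because $V$ is invertible. So $\det K_2=\det A/\det A_n$. The first assertion follows on taking determinants in
\[
P\begin{bmatrix}I_a&K_1\\0&K_2\end{bmatrix}=\begin{bmatrix}A&0\\ *&Q\end{bmatrix}.
\]

Let $c\in\C^q$ be a unit vector and $x:=Kc$, so that $\cn x\geq1$. For $|w|\le1$, put $\wt x:=(x-x(w))/(\lambda-w)\in\Pol_r^{mq}$. Then $G\wt x=-G(\lambda)x(w)/(\lambda-w)$, and \eqref{divide} gives $\cn{\wt x}\le n\|\Syl_G^{-1}\|\,\|x(w)\|$. Therefore
\[
1\le\cn x\le\|x(w)\|+2\cn{\wt x}\le(1+2n\|\Syl_G^{-1}\|)\,\|x(w)\| .
\]
For $|w|>1$ we apply this to $\lambda^nG(1/\lambda)$ and $\lambda^rx(1/\lambda)$ at the point $1/w$; the reversal only permutes the rows and columns of $\Syl_G$. In both cases $\|x(w)\|\geq\br w^r/(1+2n\|\Syl_G^{-1}\|)$. Finally, $\|Q(w)c\|=\|P(w)x(w)\|$, which proves the second assertion.
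\end{proof}

The matrix $\Syl_G^*\Syl_G$ is positive definite and block Toeplitz, and its blocks are obtained from one polynomial product. So \eqref{K} can be evaluated with the following result, which is proved in Appendix \ref{SecApp}.

\begin{proposition}\label{ProToep}
Let $\T$ be a Hermitian block Toeplitz matrix with $r\times r$ blocks of order $p$, let $\Xi\in\C^{rp\times p}$, and let $b\geq\log(2rp)$. Suppose that $\T$ and $\Xi$ have $O(b)$-bit entries and that $2^{-b}I\preceq\T\preceq2^bI$. Then $\T^{-1}\Xi$ can be computed with error at most $2^{-b}$ in $\Ot(p^\omega rb)$ bit operations.
\end{proposition}

\section{Hurwitz stability and eigenvalues of column reduced matrix polynomials}\label{SecMain}

We first describe the algorithm, and then derive the stability test from it.

\subsection{Construction of a scalar polynomial and of approximate eigenvalues}\label{SubConstr}

The next lemma is the finite precision form of Proposition \ref{ProReduce}.

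\begin{lemma}\label{LemStage}
There are absolute constants $c_0,c_1\in\mathbb N$ with the following property. Let $m,q\geq2$ and $D:=mqn$. Let $L\geq n+c_0\log D$ be an integer, and put $L':=c_1m\lceil\log D\rceil L$. Let $P$ be of size $mq\times mq$ and degree at most $n$, with $O(L)$-bit coefficients and $\cn P\le1/2$. Then a randomized algorithm computes, in $\Ot((mq)^\omega m^2nL)$ bit operations, a $q\times q$ polynomial $P^+$ of degree at most $mn$ with $3L'$-bit coefficients. With probability at least $1-2^{-L}$, we have $\cn{P^+}\le1/2$, and there is a constant $\kappa\ne0$ such that
\[
\eta_{P^+}(\lambda)\geq2^{-L'},\qquad\Big|\frac{\det P^+(\lambda)}{\kappa\det P(\lambda)}-1\Big|\le2^{-L/2}
\]
for all $\lambda$ with $\eta_P(\lambda)\geq2^{-L}$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of these $\lambda$. The product of $\det\Syl_G$, $\det A_n$ and the discriminant of $\det A$ is a nonzero polynomial in the coefficients of $G$. Its degree and its number of variables are $D^{O(1)}$. Perturb the first $a$ rows of $P$ as in Lemma \ref{LemRandom}, with $h=2^{-2L}$ and $\theta=2^{-L}$, and call the result $\wt P=\begin{bmatrix}G\\H\end{bmatrix}$. If $c_0$ is large enough, $G$ is $2^{-4L}$-generic with probability at least $1-2^{-L}$. By Remark \ref{RemEta}, on $\Omega$ we have
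\[
\eta_{\wt P}\geq2^{-L-1},\qquad|\det\wt P/\det P-1|\le D^{O(1)}2^{-L}.
\]

Put $b:=m\lceil\log D\rceil L$. Since $M\le D$, Theorem \ref{ThmSyl} gives $\|\Syl_G^{-1}\|\le2^{O(b)}$. Also $\|A_n^{-1}\|\le2^{4L}$. By \eqref{K} and Proposition \ref{ProReduce}, $Q=HK$ satisfies $\cn Q\le2^{O(b)}$, and $\eta_Q\geq2^{-O(b)}$ on $\Omega$. All implied constants are absolute. So for suitable absolute integers $c$ and $c_1$, the polynomial $2^{-cb}Q$ has norm at most $1/4$ and satisfies $\eta\geq2^{1-L'}$ on $\Omega$.

Let $P^+$ be a $3L'$-bit approximation of $2^{-cb}Q$ with error at most $2^{-2L'}$. On $\Omega$, this error at most halves $\eta$ and changes the determinant by a relative amount $D^{O(1)}2^{-L'}$. This proves the inequalities.

To compute $P^+$, write $\Syl_G^{-1}=(\Syl_G^*\Syl_G)^{-1}\Syl_G^*$ and $A_n^{-1}=(A_n^*A_n)^{-1}A_n^*$ in \eqref{K}. We need two applications of Proposition \ref{ProToep} and a bounded number of polynomial products. All have size at most $mq$, degree $O(mn)$ and precision $O(L')$, which gives the cost.
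\end{proof}

Now let $F\in\Vd$ with $\cn F\le1/2$, and let $0<\varepsilon\le1/2$. Put $\ell:=\lceil\log((N+p)/\varepsilon)\rceil$. Let $m\geq2$ be the least integer with
\begin{equation}\label{m}
c_1\lceil\log(2mpn)\rceil\le m^{\omega-2}.
\end{equation}
Since $\omega>2$, $m$ is bounded by a constant multiple of a fixed power of $\log(2pn)$. Let $s\geq0$ be the least integer with $m^s\geq p$, and put
\[
p_0:=2m^s,\qquad D:=p_0n .
\]
Then $2p\le p_0\le2mp$ and $D\geq N+p$.

\begin{enumerate}[label=\textbf{Step \arabic*},wide=0pt,itemsep=6pt]
\item\label{step1} \emph{Perturbation.} Truncate and perturb $F$ to obtain $\wt F\in\Vd$ with $O(\ell)$-bit coefficients and $\cn{\wt F-F}\le\varepsilon$. We apply Lemma \ref{LemRandom} to the product of $\det F_{\rm hcdc}$, the discriminant of $\det F$, and the values $\det F(\zeta)$ at all roots of unity $\zeta$ of order at most $n$. Diagonal examples show that no factor vanishes identically on $\Vd$. So there is an explicit $\rho=2^{-O(\ell)}$ such that, with probability at least $1-\varepsilon/2$, $\wt F$ satisfies the hypothesis of Lemma \ref{LemSep} and $\eta_{\wt F}(\zeta)\geq\rho$ for all these $\zeta$. By Remark \ref{RemEta}(iii),
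\begin{equation}\label{rho1}
\dist(\zeta,\sigma(\wt F))\geq\rho_1:=\rho/(N+1)^2 .
\end{equation}

\item\label{step2} \emph{Equalization of the column degrees.} This is a partial linearization in the sense of \cite{GSSV}. Put $k_j:=\lfloor d_j/n\rfloor+1$ and $e_j:=k_jn-d_j$, so that $1\le e_j\le n$ and $\sum_jk_j\le2p$. Distribute the coefficients of the $j$-th column of $F_1:=\wt F\diag(\lambda^{e_j}-1)$, without repetition, so that this column reads
\[
\sum_{t=0}^{k_j-1}\lambda^{tn}g_{jt}(\lambda),\qquad\deg g_{jt}\le n .
\]
Consider the square matrix polynomial that maps a vector $(x_{jt})$ to
\begin{equation}\label{lin}
\sum_{j,t}g_{jt}(\lambda)x_{jt},\qquad x_{j,t+1}-\lambda^nx_{jt}\quad(1\le j\le p,\ 0\le t<k_j-1).
\end{equation}
Its determinant is $\pm\det F_1$. Enlarge it to size $p_0$ by diagonal entries $\lambda^n-1$, and divide it by a power of two of size $O(D)$, to get a polynomial $P_0$ with $\cn{P_0}\le1/2$. The $D$ eigenvalues of $P_0$ are those of $\wt F$ together with $D-N$ roots of unity.

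\item\label{step3} \emph{Reduction of the size.} Starting from an integer $L_0=n+O(\ell)$, to be fixed in Lemma \ref{LemP0}, apply Lemma \ref{LemStage} $s$ times. This gives polynomials $P_k$ whose sizes, degrees and precision parameters are
\[
p_k=p_0m^{-k},\qquad n_k=nm^k,\qquad L_k=(c_1m\lceil\log D\rceil)^kL_0 .
\]
Note that $p_kn_k=D$, and that the condition $L_k\geq n_k+c_0\log D$ is inherited at each stage. Since $p_s=2$, the polynomial $f:=\det P_s$ is then obtained exactly from two scalar products.

\item\label{step4} \emph{Factorization.} By Parseval's identity, $|f|\geq\cn f$ at one of the $2^k$-th roots of unity, where $D<2^k\le2D$. A fast Fourier transform therefore finds an $O(\log D)$-bit number $\zeta_0$ with $|\zeta_0|\le1$ and $|f(\zeta_0)|\geq\cn f/2$. Put $c:=2^{-\lceil\log(16D^2)\rceil}$. On the disk $|\lambda-\zeta_0|\le c$ we have $|f'|\le2D^2\cn f$, so $f$ has no zero there. Thus $g(z):=z^Df(\zeta_0+c/z)$ has degree $D$ and all its zeros in the unit disk. Apply Proposition \ref{ProPan} to $g$, with $b=O(L_s+D\log D)$, and form the numbers $\zeta_0+c/z_j$ to $O(\ell)$ bits.

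\item\label{step5} \emph{Removal of the roots of unity.} Discard those of these numbers $z$ for which $|z|\le2$ and $|z^e-1|<\rho_1/4$ for some $e\in\{e_1,\ldots,e_p,n\}$. Here $|z^e-1|$ is evaluated with error at most $\rho_1/16$. Return the remaining numbers.
\end{enumerate}

Let $\tau:=\varepsilon\rho_1/(48D^2)$, and let $\Omega$ be the set of points at distance at least $\tau$ from $\sigma(P_0)$.

\begin{lemma}\label{LemP0}
There is an explicit integer $L_0=n+O(\ell)$ with $L_0\geq n+c_0\log D+\ell+10$ such that, if \ref{step1} succeeds, $\eta_{P_0}\geq2^{-L_0}$ on $\Omega$.
\end{lemma}

\begin{proof}
The expansion $(\lambda^e-1)^{-1}=e^{-1}\sum_{\zeta^e=1}\zeta/(\lambda-\zeta)$ shows that
\begin{equation}\label{unity}
|\lambda^e-1|\geq\min_{\zeta^e=1}|\lambda-\zeta| .
\end{equation}
Hence each factor $\lambda^e-1$ introduced in \ref{step2} satisfies $|\lambda^e-1|\geq\tau\br\lambda^e/2$ on $\Omega$. By Lemma \ref{LemSep}, $\eta_{F_1}\geq\rho^2\tau^2/32$ on $\Omega$, where $F_1$ is taken with the column degrees $k_jn$.

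Let $\lambda\in\Omega$, and suppose that the image \eqref{lin} of a vector $x$ has norm at most $\br\lambda^n$. If $|\lambda|\le1$, put $x_j:=x_{j0}$; then $|x_{jt}-\lambda^{tn}x_j|\le2p$. If $|\lambda|>1$, put $x_j:=x_{j,k_j-1}$; then $|x_{jt}-\lambda^{-(k_j-1-t)n}x_j|\le2p$. Substitute these approximations into the first $p$ components of \eqref{lin}. It follows that $F_1(\lambda)(x_j)_j$ in the first case, and $F_1(\lambda)(\lambda^{-k_jn}x_j)_j$ in the second, has norm at most $D^{O(1)}$. So $\|x\|\le D^{O(1)}(\rho\tau)^{-2}$. Thus $\eta_{P_0}\geq(\rho\tau)^2D^{-O(1)}=2^{-O(\ell)}$ on $\Omega$.
\end{proof}

\subsection{Hurwitz stability test}\label{SubTest}

We begin with the output of \ref{step1}--\ref{step5}.

\begin{theorem}\label{ThmEig}
Let $F\in\Vd$, $\cn F\le1/2$ and $0<\varepsilon\le1/2$. The above randomized algorithm uses
\[
\Ot\big(p^\omega n\,(n+\log(1/\varepsilon))\big)
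\]
bit operations. With probability at least $1-\varepsilon$, it returns $N$ numbers $\mu_1,\ldots,\mu_N$ for which there is a column reduced $\wt F\in\Vd$, with eigenvalues $\lambda_1,\ldots,\lambda_N$, such that
\[
\cn{\wt F-F}\le\varepsilon,\qquad|\mu_i-\lambda_i|\le\varepsilon,\quad i=1,\ldots,N .
\]
\end{theorem}

\begin{proof}
The total probability of failure in \ref{step1} and \ref{step3} is at most $\varepsilon/2+\sum_k2^{-L_k}\le\varepsilon$. Assume that there is no failure. By Lemmas \ref{LemStage} and \ref{LemP0}, there is a constant $\kappa\ne0$ such that
\[
\Big|\frac{f(\lambda)}{\kappa\det P_0(\lambda)}-1\Big|\le\frac18,\qquad|f(\lambda)|\geq2^{-2L_s}\br\lambda^D,\qquad\lambda\in\Omega .
\]
Let $\wt g$ be the product of linear factors computed in \ref{step4}, and put
\[
\wt f(\lambda):=\big((\lambda-\zeta_0)/c\big)^D\,\wt g\big(c/(\lambda-\zeta_0)\big).
\]
Then $|\wt f(\lambda)-f(\lambda)|\le2^{-b}\|g\|_1(2/c)^D\br\lambda^D$, and $\|g\|_1\le D^{O(1)}$. A suitable $b=O(L_s+D\log D)$ therefore gives $|\wt f-f|\le|f|/8$ on $\Omega$. It follows that $|\wt f/(\kappa\det P_0)-1|\le1/2$ on $\Omega$.

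Since $\Omega$ contains a neighbourhood of infinity, every polynomial on the segment from $\kappa\det P_0$ to $\wt f$ has degree $D$ and no zero in $\Omega$. Along this segment the zeros move continuously inside a union of $D$ disks of radius $\tau$. So the zeros of $\wt f$ can be matched with the eigenvalues of $P_0$ to within $2D\tau$, and after rounding to within $3D\tau\le\varepsilon$.

A number $z$ matched with a zero of one of the factors $\lambda^e-1$ satisfies $|z^e-1|\le6nD\tau\le\rho_1/8$. A number matched with an eigenvalue of $\wt F$ satisfies $|z^e-1|\geq\rho_1/2$ for all $e\le n$, by \eqref{rho1} and \eqref{unity}. Hence \ref{step5} keeps exactly the numbers of the second kind.

It remains to count the operations. By \eqref{m}, $L_k\le m^{(\omega-1)k}L_0$, so that
\begin{equation}\label{balance}
p_k^\omega n_kL_k\le p_0^\omega nL_0=\Ot\big(p^\omega n(n+\ell)\big),\qquad k=0,\ldots,s .
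\end{equation}
As $m$ and $s$ are polylogarithmic in $2pn$, this bounds the cost of \ref{step3}. Since $L_s\geq n_s=D/2$, \ref{step4} costs $\Ot(DL_s)$, which is covered by \eqref{balance} with $k=s$. The other steps cost $\Ot(p^2n\ell)$.
\end{proof}

For the inertia, the term $p^\omega n^2$ can be removed. When the degree is large we use piecewise Taylor approximation, as Moroz \cite{Mor} does for scalar polynomials.

\begin{theorem}\label{ThmInertia}
Let $F\in\Vd$ be column reduced with $\cn F\le1/2$, and let a number $\delta$ with $0<\delta\le\delta(F)$ be given. Then a randomized algorithm computes $\gamma'_+(F)$ and $\gamma'_-(F)$, with probability at least $1-\delta$, in
\[
\Ot\big(p^\omega n\log(1/\delta)\big)
\]
bit operations.
\end{theorem}

\begin{proof}
Note that $\delta\le\cn F\le1/2$. Put $k:=C\lceil\log((N+p)/\delta)\rceil$, where $C$ is a large absolute integer.

\emph{The case $n\le k$.} Apply Theorem \ref{ThmEig} with $\varepsilon:=\delta/(8(N+1)^2)$. The polynomial $\wt F$ has the same inertia as $F$, and $\delta(\wt F)\geq\delta/2$. By Remark \ref{RemEta}(ii) and (iii), its eigenvalues are at distance at least $4\varepsilon$ from $\ii\R$. So it suffices to count the signs of $\operatorname{Re}\mu_i$.

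\emph{The case $n>k$.} Consider the polynomials
\[
G_1(t):=F(\ii t),\qquad G_2(t):=F(\ii/t)\diag(t^{d_1},\ldots,t^{d_p}).
\]
Both have norm at most $1/2$, and their smallest singular values are at least $\delta$ on $[-1,1]$. Let $v(G)$ denote the increment of $\arg\det G(t)$ over $[-1,1]$. Since $\det G_2(t)=t^N\det G_1(1/t)$, the increment of $\arg\det F(\ii t)$ over $\R$ is
\begin{equation}\label{arg}
v(G_1)-v(G_2)=\pi\big(\gamma'_-(F)-\gamma'_+(F)\big).
\end{equation}
As $\gamma'_-(F)+\gamma'_+(F)=N$, it is enough to compute \eqref{arg} with error less than $1$.

Cut $[-1,1]$ at the points $\pm(1-2^{-j})$, $0\le j\le\lceil\log N\rceil$. Each of the resulting intervals $[c-h,c+h]$ satisfies $|c|+2h\le1+1/N$. Hence, for $G\in\{G_1,G_2\}$, the Frobenius norm of $G(c+hz)$ is at most $2\sqrt{N+1}$ for $|z|\le2$. By Cauchy's estimates, its Taylor polynomial $Q(z)$ of degree $k$ approximates it on $[-1,1]$ to within $2^{1-k}\sqrt{N+1}$.

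After scaling $Q$ by a power of two, apply Theorem \ref{ThmEig} with $\mathbf d=(k,\ldots,k)$ and $\varepsilon=2^{-k}$. We obtain, to within $2^{-k}$, the $pk$ eigenvalues $\lambda_i$ of a polynomial $\wt Q$ which differs from $G(c+hz)$ on $[-1,1]$ by at most $2^{-k}(N+p)^{O(1)}$. By Remark \ref{RemEta}(iii), the $\lambda_i$ are at distance at least $\delta(N+p)^{-O(1)}$ from $[-1,1]$. With principal values of the argument,
\[
v(\wt Q)=\sum_{i=1}^{pk}\operatorname{Arg}\frac{\lambda_i-1}{\lambda_i+1}.
\]
Replace the $\lambda_i$ in this sum by their computed values. By Remark \ref{RemEta}(iv), the result differs from the increment of $\arg\det G$ over $[c-h,c+h]$ by at most $2^{-k}((N+p)/\delta)^{O(1)}$. The exponents here do not depend on $C$, because $k<n\le N$. For large $C$, the errors on the $O(\log N)$ intervals add up to less than $1$, and the probabilities of failure add up to less than $\delta$.

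Each application of Theorem \ref{ThmEig} costs $\Ot(p^\omega k^2)$, which is within the bound. It needs the coefficients of $Q$ to $O(k)$ bits. Write an entry of the $j$-th column of $G$ as $\sum_it^{ik}g_i(t)$ with $\deg g_i<k$. Each $g_i(c+hz)$ is computed in $\Ot(k^2)$ bit operations. We then use Horner's rule in $(c+hz)^k$ modulo $z^{k+1}$, rounding to $O(k)$ bits after each step. Since $\|(c+hz)^k\|_1\le1$, the rounding errors only add up. The cost is $\Ot((d_j+k)k)$ for one entry, and $\Ot(p^2nk)$ for all of them.
\end{proof}

Finally, we remove the assumption that a lower bound for the margin is known. The following observation disposes of large degrees.

\begin{lemma}\label{LemMargin}
If $F\in\Vd$ is Hurwitz stable and $\cn F\le1$, then
\[
\inf_{t\in\R}\eta_F(\ii t)\le\sqrt{n+1}\;2^{-N/(2p)} .
\]
\end{lemma}

\begin{proof}
Let $\eta$ be the infimum, which we may assume to be positive, and let $f:=\det F$. Then
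\[
|f(\ii t)|\geq\eta^p\br t^N\geq\eta^p2^{-N/2}|1+\ii t|^N,\qquad t\in\R .
\]
In particular $\deg f=N$, so $(1+\lambda)^N/f(\lambda)$ is bounded and holomorphic in the right half-plane. The maximum principle at $\lambda=1$ gives $\eta^p\le2^{-N/2}|f(1)|$. By Hadamard's inequality, $|f(1)|\le\prod_j\sqrt{d_j+1}\le(n+1)^{p/2}$.
\end{proof}

\begin{theorem}\label{ThmHurwitz}
Let $F\in\Vd$, $\cn F\le1/2$ and $0<\delta\le1/2$. There is a randomized test that answers ``stable'' or ``not stable'' after
\[
\Ot\big(p^\omega n\log(1/\delta)\big)
\]
bit operations. With probability at least $1-\delta$, its answer is correct for some $\widehat F\in\Vd$ with $\cn{\widehat F-F}<\delta$. In particular, if $\delta\le\delta(F)$, then with this probability the answer is ``stable'' if and only if $F(\lambda)$ is Hurwitz stable.
\end{theorem}

\begin{proof}
If $n\geq8\lceil\log(1/\delta)\rceil$, the test answers ``not stable''. If $F$ is not stable, take $\widehat F=F$. Otherwise Lemma \ref{LemMargin} applies. Since $N/p>n-1$ and $n\geq8$, its bound is less than $2^{-n/8}\le\delta$. By Remark \ref{RemEta}(ii), some $\widehat F$ with $\cn{\widehat F-F}<\delta$ has an eigenvalue on $\ii\R$.

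If $n<8\lceil\log(1/\delta)\rceil$, apply Theorem \ref{ThmEig} with $\varepsilon:=\delta/(8(N+1)^2)$. The test answers ``stable'' exactly when $\operatorname{Re}\mu_i<-\varepsilon$ for all $i$. In that case $\wt F$ is stable. In the opposite case, either $\wt F$ is not stable, or it has an eigenvalue within $2\varepsilon$ of $\ii\R$. In the latter event, by Remark \ref{RemEta}(ii) and (iii), a further perturbation of norm at most $\delta/4$ produces an eigenvalue on $\ii\R$.

The last assertion holds because the inertia is constant on the open ball of radius $\delta(F)$ about $F$.
\end{proof}

\begin{remark}
The perturbations in these theorems respect the column degrees, as do those in the experiments of \cite{NHZ}. The cost depends on the average column degree, however large the degree $d$ in \eqref{F} may be. The input has $p(N+p)$ coefficients. So in Theorems \ref{ThmInertia} and \ref{ThmHurwitz}, the cost exceeds the length of the input, written to $\log(1/\delta)$ bits, only by the factor $p^{\omega-2}$ and logarithms.

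Nearly linear dependence on $\log(1/\delta)$ matters for this problem. By Lemma \ref{LemMargin}, the margin of a stable polynomial is exponentially small in $n$. Each further factor $\log(1/\delta)$ would therefore cost another power of the degree.
\end{remark}

\begin{remark}
Let $A\in\C^{p\times p}$ with $\|A\|\le1$. Apply Theorem \ref{ThmEig} to $(\lambda I_p-A)/(3\sqrt p)$, with $\varepsilon$ a small constant multiple of $\delta/\sqrt p$, and divide $\wt F$ by its leading coefficient. This gives, to accuracy $\delta$ and with probability at least $1-\delta$, all eigenvalues of a matrix $A+E$ with $\|E\|\le\delta$. The cost is $\Ot(p^\omega\log(1/\delta))$ bit operations. Unlike the algorithm of \cite{BGKS}, ours does not return eigenvectors.
\end{remark}

\begin{remark}
Our results are complexity bounds, and we make no claim about practical running times. The precision grows during \ref{step3}, and the hidden power of the logarithm grows as $\omega$ approaches $2$. The algorithms are of Monte Carlo type, and the backward error is normwise rather than coefficientwise. A polynomial that is not column reduced has margin zero. To decide its own stability one must first reduce it, and this cost is not included.
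\end{remark}

\appendix

\section{Positive definite block Toeplitz systems}\label{SecApp}

This appendix proves Proposition \ref{ProToep}. The method is the divide-and-conquer Schur algorithm \cite{AG,KS}, and the count of the precision is in the spirit of \cite{DDH}. The identities below are standard. We verify them because they are needed for arbitrary rounded data.

Let $J:=\begin{bmatrix}0&I_p\\I_p&0\end{bmatrix}$, and let $Z$ be the block down-shift with $l$ blocks of order $p$. We identify a $p\times2p$ polynomial $\Gamma(z)$ modulo $z^l$ with the block column $\Gamma$ of its coefficients. Put
\[
\T=\T_l(\Gamma):=\sum_{j\geq0}Z^j\Gamma J\Gamma^*Z^{*j},\qquad X(z):=J\Gamma^*(I-zZ^*)^{-1},\qquad Y:=(I-Z)^{-1}\Gamma .
\]
The first $l$ coefficients of $\Gamma(z)X(z)$ are the block rows of $\T$. Assume that $\T\succ0$, and define a polynomial of degree at most $l$ by
\[
\Theta_l(\Gamma)(z):=I_{2p}-(1-z)X(z)\T^{-1}Y .
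\]
With $R:=Z(I-Z)^{-1}$, the equation $\T-Z\T Z^*=\Gamma J\Gamma^*$ and the definition of $X$ give
\begin{equation}\label{A1}
YX(1)=\T+R\T+\T R^*,\qquad JY^*=X(1)=X(z)\big(I+(1-z)R^*\big).
\end{equation}
Expanding the product and using \eqref{A1}, we obtain for $\Theta=\Theta_l(\Gamma)$
\begin{equation}\label{A2}
\Theta(z)J\Theta(w)^*=J-(1-z\bar w)X(z)\T^{-1}X(w)^* .
\end{equation}

Let $0<k<l$, and partition $\T$ after $k$ blocks. Let $\Sigma$ be the Schur complement of $\T_{11}=\T_k(\Gamma)$, and put
\[
E:=\begin{bmatrix}-\T_{11}^{-1}\T_{12}\\ I\end{bmatrix},\qquad\Pi:=\begin{bmatrix}\T_{11}^{-1}&0\\0&0\end{bmatrix}.
\]
Then
\begin{equation}\label{A3}
\T^{-1}=\Pi+E\Sigma^{-1}E^*,\qquad\T E=\begin{bmatrix}0\\\Sigma\end{bmatrix},\qquad\Pi\T=I-E\begin{bmatrix}0&I\end{bmatrix}.
\end{equation}

\begin{lemma}\label{LemSchur}
Let $\Theta_k:=\Theta_k(\Gamma)$. Then $\Gamma(z)\Theta_k(z)\equiv z^k\Gamma'(z)$ modulo $z^l$, for a block column $\Gamma'$ with $\|\Gamma'\|\le2l\|E\|\,\|\Gamma\|$. Moreover,
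\[
\T_{l-k}(\Gamma')=\Sigma,\qquad\Theta_l(\Gamma)=\Theta_k\cdot\Theta_{l-k}(\Gamma').
\]
\end{lemma}

\begin{proof}
Primes mark the objects that belong to $\Gamma'$. Since $Z$ is block lower triangular, $\Theta_k=I-(1-z)X(z)\Pi Y$. So the coefficient column of $\Gamma\Theta_k$ modulo $z^l$ is
\[
\Gamma-(I-Z)\T\Pi Y=(I-Z)\begin{bmatrix}0\\E^*Y\end{bmatrix}.
\]
Hence $\Gamma'=(I-Z')E^*Y$, which gives the norm bound. It also gives $Y'=E^*Y$ and $X'(1)=X(1)E$.

We have $\Pi(I+R)\T E=0$ and $\begin{bmatrix}0&I\end{bmatrix}R^*E=R'^*$. So \eqref{A1} and \eqref{A3} yield
\[
\Theta_k(z)X'(1)=X(1)E-(1-z)X(z)\Pi\T R^*E=X(z)E\big(I+(1-z)R'^*\big).
\]
By the second identity in \eqref{A1}, applied to $\Gamma'$, this means that $\Theta_k(z)X'(z)=X(z)E$. Multiplying by $\Gamma(z)$ and comparing the first $l$ coefficients, we get $\T_{l-k}(\Gamma')=\Sigma$. The first identity in \eqref{A3} now gives
\[
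\Theta_l(\Gamma)=\Theta_k-(1-z)\Theta_kX'(z)\Sigma^{-1}Y'=\Theta_k\cdot\Theta_{l-k}(\Gamma').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{ProToep}]
Consider the following task, with parameters $t\geq g\geq b\geq\log(2lp)$. Given $\Gamma$ with $O(t)$-bit entries, $\|\Gamma\|\le2^g$ and $2^{-b}I\preceq\T_l(\Gamma)\preceq2^bI$, compute $\Theta_l(\Gamma)$ with error at most $2^{-t}$. By their definitions, $\T_l$ and $\Theta_l$ have norms and Lipschitz constants at most $2^{O(g)}$ on a ball of radius $2^{-O(g)}$ about such a $\Gamma$.

For $l>1$, put $k:=\lceil l/2\rceil$ and $t':=t+Cg$, where $C$ is a large absolute constant. Compute $\Theta_k$ recursively with error $2^{-t'}$, and form an approximation $\Gamma''$ of $\Gamma'$ by one polynomial product. The spectrum of $\Sigma$ lies in $[2^{-b},2^b]$, and $\|E\|\le1+2^{2b}$. So Lemma \ref{LemSchur} gives
\[
2^{-b-1}I\preceq\T_{l-k}(\Gamma'')\preceq2^{b+1}I,\qquad\|\Gamma''\|\le2^{g+O(b)} .
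\]
Compute $\Theta_{l-k}(\Gamma'')$ recursively with error $2^{-t'}$, multiply the two results, and round. By the Lipschitz bound, the total error is $2^{O(g)-t'}\le2^{-t}$.

Each level of the recursion replaces $(b,g,t)$ by at most $(b+1,\,g+O(b),\,t+O(g))$. Start with $l=r$ and $g,t=O(b)$. There are $\lceil\log r\rceil$ levels, so all numbers have $O(b\log^2(2r))$ bits, and the products on each level cost $\Ot(p^\omega rb)$ in total.

For $l=1$ one has to invert a positive definite matrix of order $p$. This is done recursively by the first identity in \eqref{A3}. Each of the $\lceil\log p\rceil$ levels adds $1$ to $b$ and $O(b)$ to $t$, so the cost is $\Ot(p^\omega t)$.

Finally, let $\T=(W_{i-j})_{i,j=0}^{r-1}$ be the given matrix. Then $\T=\T_r(\Gamma)$ for
\[
\Gamma(z)=\begin{bmatrix}I_p&\tfrac12W_0+\sum_{j=1}^{r-1}W_jz^j\end{bmatrix},
\]
and the lower block row of $X(z)$ is $\begin{bmatrix}I_p&zI_p&\cdots&z^{r-1}I_p\end{bmatrix}$. Let $\Psi$ be the block column of the first $r$ coefficients of the lower block row of $\Theta_r(\Gamma)$. The lower right block of \eqref{A2} shows that $\T^{-1}-Z\T^{-1}Z^*=-\Psi J\Psi^*$. Therefore
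\[
\T^{-1}\Xi=-\sum_{j\geq0}Z^j\Psi J\Psi^*Z^{*j}\,\Xi .
\]
The right side is evaluated by two polynomial products, and it suffices to know $\Psi$ with error $2^{-O(b)}$.
\end{proof}

\end{document}
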